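\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nr}[1]{\|#1\|_r}
\newcommand{\pd}[1]{\langle #1\rangle}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\SSGN}{\textsf{SS$p$GN}}

\title{The Cost of Euclidean Curvature\\ for High-Order Minimization in General Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of evaluations needed to find a point where the gradient is
small in the dual of a general norm and the Hessian has no significantly negative
eigenvalue. The objective is bounded below, and its $p$-th derivative is
Lipschitz continuous both in the general norm and in the Euclidean one. For
$p=2$, Gratton and Toint stated a bound free of norm-equivalence constants. We
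prove that such a bound holds for $p=2$ and $p=3$, and that none exists for
$p\ge4$. For each $p\ge4$, we determine the worst-case complexity over all
dimensions and all norms with given equivalence constants, up to a factor
depending only on $p$. The lower bound covers randomized algorithms using
derivatives of all orders. The upper bounds assume known Lipschitz constants and
exact subproblem solutions. If $\kappa$ is the product of the two equivalence
constants, the largest overhead is of order $\kappa^{\vartheta_p}$ for an
explicit exponent, with $\vartheta_4=12/25$. For deterministic algorithms and
suitable dimension-dependent problem constants, the $\ell_1$ norm on $\R^n$
incurs this overhead up to a logarithmic factor, and the $\ell_\infty$ norm
incurs at least a smaller power of $n$.
\end{abstract}

\section{Introduction}

We consider the evaluation complexity of the smooth nonconvex problem
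\begin{equation}\label{problem}
\min_{x\in\R^n} f(x)
\end{equation}
when slope and curvature are measured in different norms. If the Euclidean norm
is used for both and the $p$-th derivative of $f$ is Lipschitz continuous, then
regularization methods make the gradient smaller than $\epsilon_1$ and the
leftmost eigenvalue of the Hessian larger than $-\epsilon_2$ within
\begin{equation}\label{classical}
O\Big(\max\Big[\epsilon_1^{-(p+1)/p},\,\epsilon_2^{-(p+1)/(p-1)}\Big]\Big)
\end{equation}
evaluations \cite{NP06,BGMST17,CGT20}. First-order bounds are also known in
uniformly smooth Banach spaces \cite{GJT21}. Gratton and Toint \cite{GT21} (see
also \cite{GT23}) allow an arbitrary norm $\nr{\cdot}$. Their aim is to avoid the
constants of equivalence with the Euclidean norm, which typically grow with $n$,
and they achieve this for first-order points and every $p$. For second-order
points they keep the Euclidean measure of curvature, which is easy to compute,
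and assume Lipschitz continuity in both norms. Under this assumption they state
an equivalence-free version of \eqref{classical}, but only for $p=2$.

Each of the two optimality conditions can be enforced separately, for every $p$,
at a cost free of equivalence constants. One might therefore expect the
restriction to $p=2$ to be technical. We show that the result extends to $p=3$
and no further. For $p\ge4$, no function of the two Lipschitz constants, the
initial optimality gap and the tolerances bounds the complexity for all norms.

We also find what replaces \eqref{classical}. The two Lipschitz conditions give
only weak control of the derivatives of order $p+1$ that mix directions which are
short in one norm with directions which are short in the other. Each kind of
mixed derivative contributes a term to the complexity, and for $p\ge4$ the
largest term is both an upper bound (Theorem~\ref{upper}) and, for a suitable
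norm in high dimension, a lower bound (Theorem~\ref{lower}). For example, let
$p=4$ and $\epsilon_2=\epsilon_1^{3/4}$, with unit Lipschitz constants and unit
gap. For small $\epsilon_1$, the worst case over norms whose equivalence
constants have product $\kappa$ is then
\[
\Theta\big(\kappa^{12/25}\,\epsilon_1^{-5/4}\big).
\]
The norms that motivate \cite{GT21} are affected too. For $p=4$, deterministic
algorithms and problem constants chosen as functions of $n$, the overhead is at
least of order $(n/\log n)^{6/25}$ for $\ell_1$ and $n^{6/31}$ for $\ell_\infty$
(Theorem~\ref{lq}). In both cases it is at most of order $n^{6/25}$.

The closest lower bound is that of Carmon, Duchi, Hinder and Sidford
\cite{CDHS20}, who proved that the first term of \eqref{classical} is optimal in
the Euclidean norm. Lower bounds for Euclidean second-order points appear in
\cite{ACDFSS20}, and sharp Euclidean bounds for gradient methods under high-order
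smoothness were recently obtained in \cite{Zhou26,Zhang26}. Lower bounds
involving non-Euclidean regularization or two mismatched norms are available for
convex problems \cite{Doikov22,Loginov26}. We know of no earlier lower bound that
separates the present problem from its Euclidean counterpart.

Several of our tools are borrowed. Hiding a chain of variables from the algorithm
is the method of \cite{NY83,WS16,CDHS20}. The correspondence between second-order
points of a squared-slack formulation and critical points of a problem with
inequalities is classical, and Ding and Wright \cite{DW23} give approximate
versions. Constraints also cancel a benefit of high-order smoothness in
\cite{HMT26}, for a different problem. Logarithmic cut-offs are the usual way of
showing that pure derivatives do not bound mixed ones, a phenomenon studied in
\cite{dLM64}. The new ingredient is a chain driven by a mixed derivative, in
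which the gradient and curvature conditions together force each link to activate
the next.

Section~\ref{s-algo} states the assumptions and describes an algorithm, and
Section~\ref{s-upper} proves the upper bounds. The difficult functions are built
in Section~\ref{s-hard}. They are applied to general norms in
Section~\ref{s-lower} and to $\ell_q$ norms in Section~\ref{s-lq}.
Section~\ref{s-disc} discusses what remains open.

\section{A split-step algorithm in general norms}\label{s-algo}

Let $p\ge2$, let $\nr{\cdot}$ be any norm on $\R^n$, and write $\|\cdot\|$ for
the Euclidean norm. As in \cite{GT21}, a symmetric tensor $S$ of order $\ell$ has
norm $\|S\|_{r,\ell}=\max_{\nr{s}=1}|S[s]^\ell|$, so that $\|\cdot\|_{r,1}$ is
the dual norm. Its Euclidean norm $\|S\|$ is defined likewise. We will use the
standard polarization inequality
\begin{equation}\label{polar}
|S[h_1,\ldots,h_\ell]|\le e^\ell\,\|S\|_{r,\ell}\,\nr{h_1}\cdots\nr{h_\ell},
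\end{equation}
valid in every norm. The Taylor polynomial of degree $p$ of $f$ at $x$ is denoted
by $T_{f,p}(x,s)$. Starting from $x_0=0$, we seek a point $x$ such that
\begin{equation}\label{goal}
\|\nabla f(x)\|_{r,1}\le\epsilon_1
\quad\mbox{and}\quad
\lambda_{\min}[\nabla^2f(x)]\ge-\epsilon_2 .
\end{equation}
The first two assumptions below are those of \cite{GT21}, and the third names the
equivalence constants. All constants and tolerances are positive.

\medskip\noindent\fbox{\bf AS.1} $f$ is $p$ times differentiable and, for all
$x,x'\in\R^n$,
\[
\|\nabla^pf(x)-\nabla^pf(x')\|_{r,p}\le L_r\nr{x-x'},
\qquad
\|\nabla^pf(x)-\nabla^pf(x')\|\le L_2\|x-x'\|.
\]

\noindent\fbox{\bf AS.2} $f(x)\ge f(0)-\Delta$ for all $x\in\R^n$.

\medskip\noindent\fbox{\bf AS.3} $\|s\|\le\mu\nr{s}$ and $\nr{s}\le\nu\|s\|$ for
all $s\in\R^n$. We set $\kappa=\mu\nu\ge1$.

\medskip
Algorithms know the norm and all these constants, and only evaluations are
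counted. In the upper bounds, an evaluation returns $f$ and its first $p$
derivatives at one point. In the lower bounds, it returns $f$ and its derivatives
of all orders. The letter $c$ denotes a positive constant which depends only on
$p$ and may change between occurrences. Numbered constants $c_1,c_2,\ldots$ also
depend only on $p$, but are fixed.

The equivalence-free version of \eqref{classical} is
\begin{equation}\label{N0}
N_0=\Delta\max\Big[L_r^{\frac1p}\epsilon_1^{-\frac{p+1}{p}},\;
L_2^{\frac2{p-1}}\epsilon_2^{-\frac{p+1}{p-1}}\Big].
\end{equation}
For $j\in\{0,\ldots,p+1\}$ \emph{we always write $i=p+1-j$}, and we define
\begin{equation}\label{Nstar}
M_j=\min\big[L_r\nu^j,\,L_2\mu^i\big],\qquad
\delta_j=\bigg(\frac{\epsilon_1^{i}\,\epsilon_2^{j/2}}{M_j}\bigg)^{\frac2{2p-j}},\qquad
N_*=\frac{\Delta}{\min_j\delta_j}.
\end{equation}
It will turn out that $N_*$ is the true complexity when $p\ge4$. Its ratio to
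$N_0$ is governed by
\begin{equation}\label{theta}
\vartheta_p=\max_{1\le j\le p}\;\frac{2ij}{(p+1)(2p-j)}.
\end{equation}
We have $\vartheta_4=12/25$, $\vartheta_5=4/9$ and $\vartheta_6=3/7$, and
$\vartheta_p$ tends to $6-4\sqrt2$ as $p$ grows.

\begin{lemma}\label{compare}
\begin{itemize}
\item[(a)] $N_*\le\kappa^{\vartheta_p}N_0$.
\item[(b)] Equality holds if $L_r=L_2=1$, $\epsilon_2=\epsilon_1^{(p-1)/p}$,
$\mu=\kappa^{j/(p+1)}$ and $\nu=\kappa^{i/(p+1)}$, where $j$ attains the maximum
in \eqref{theta}.
\item[(c)] If $L_r=L_2$ and $\min[\mu,\nu]\le1$, then $N_*\le N_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $d=\Delta/N_0$, so that $L_r\le\epsilon_1^{p+1}d^{-p}$ and
$L_2\le\epsilon_2^{(p+1)/2}d^{-(p-1)/2}$. Bound the minimum defining $M_j$ by the
geometric mean with weights $i/(p+1)$ and $j/(p+1)$. Since
$2pi+(p-1)j=(p+1)(2p-j)$, this gives
\[
M_j\le\kappa^{\frac{ij}{p+1}}\big(L_r^iL_2^j\big)^{\frac1{p+1}}
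\le\kappa^{\frac{ij}{p+1}}\,\epsilon_1^i\epsilon_2^{j/2}\,d^{-\frac{2p-j}2},
\]
and (a) follows. In case (b), both inequalities are equalities for the chosen
$j$. In case (c), the first one holds without the power of $\kappa$.
\end{proof}

Our algorithm writes the step as a sum of two parts. The first is restricted and
penalized in $\nr{\cdot}$, and it controls the gradient. The second is restricted
and penalized in the Euclidean norm, and it controls the curvature.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 2.1: Split Step with General Norm (\SSGN)}
\begin{description}
\item[Step 0: Initialization.] Set $\delta=(2^{p+2}e^p)^{-2}\min_j\delta_j$,
$\alpha=\delta/\epsilon_1$, $\beta=\sqrt{\delta/\epsilon_2}$ and $k=0$.
\item[Step 1: Step calculation.] Find a global minimizer $(v_k,w_k)$ of
\[
T_{f,p}(x_k,v+w)+\tfrac12\epsilon_1\nr{v}+\tfrac14\epsilon_2\|w\|^2
\quad\mbox{subject to}\quad \nr{v}\le\alpha,\;\;\|w\|\le\beta .
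\]
Set $s_k=v_k+w_k$ and $x_{k+1}=x_k+s_k$.
\item[Step 2: Termination test.] If $\nr{v_k}<\alpha$ and $\|w_k\|<\beta$, return
$x_{k+1}$. Otherwise replace $k$ by $k+1$ and repeat from Step~1.
\end{description}}}
\end{center}

\section{Upper bounds on evaluation complexity}\label{s-upper}

We begin with the accuracy of the Taylor polynomial on the set of possible steps.

\begin{lemma}\label{taylor}
Suppose that AS.1 and AS.3 hold. For $\alpha,\beta\ge0$, let
\[
\mathcal D=\{v+w\mid\nr{v}\le\alpha,\ \|w\|\le\beta\}
\quad\mbox{and}\quad
E=2^{p+1}e^p\max_jM_j\alpha^i\beta^j .
\]
Then, for all $x\in\R^n$, $s,h\in\mathcal D$ and $\ell\in\{0,1,2\}$,
\[
\big|\big(\nabla^\ell f(x+s)-\nabla_s^\ell T_{f,p}(x,s)\big)[h]^\ell\big|
\le\frac{E}{(p+1-\ell)!}.
\]
\end{lemma}

\begin{proof}
Let $t\in[0,1]$ and $h_1,\ldots,h_p\in\mathcal D$, and consider
$(\nabla^pf(x+ts)-\nabla^pf(x))[h_1,\ldots,h_p]$. Split the increment $ts$ into
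two successive increments $tv$ and $tw$, and split each argument into its two
parts. This produces $2^{p+1}$ terms. Take one with $i$ parts of the first kind
and $j$ of the second, counting the increment. By AS.1, AS.3 and \eqref{polar},
its absolute value is at most $te^pL_r\alpha^i(\nu\beta)^j$, and also at most
$te^pL_2(\mu\alpha)^i\beta^j$. The whole expression is therefore bounded by $tE$.
Taylor's formula with integral remainder now gives the result.
\end{proof}

\begin{theorem}\label{upper}
Suppose that $p\ge2$ and that AS.1--AS.3 hold. Then the \SSGN\ algorithm returns
a point satisfying \eqref{goal} after at most $1+cN_*$ evaluations.
\end{theorem}

\begin{proof}
We have $M_j\alpha^i\beta^j=\delta(\delta/\delta_j)^{p-j/2}$ and $p-j/2\ge1/2$,
so that $E\le\delta/2$. If iteration $k$ is not the last, the two penalty terms
add up to at least $\delta/4$. Comparing $(v_k,w_k)$ with $(0,0)$ and using
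Lemma~\ref{taylor}, we obtain
\[
f(x_{k+1})\le T_{f,p}(x_k,s_k)+\delta/12\le f(x_k)-\delta/6 .
\]
By AS.2, there are at most $6\Delta/\delta$ such iterations. At the last
iteration neither constraint is active. Optimality in $v$ gives
$\|\nabla_sT_{f,p}(x_k,s_k)\|_{r,1}\le\epsilon_1/2$, and optimality in $w$ gives
$\lambda_{\min}[\nabla^2_sT_{f,p}(x_k,s_k)]\ge-\epsilon_2/2$. By
Lemma~\ref{taylor}, passing from $T_{f,p}$ to $f$ changes these quantities by at
most $E/\alpha\le\epsilon_1/2$ and $E/\beta^2\le\epsilon_2/2$, respectively.
\end{proof}

For $p\le3$, the equivalence constants can be removed. The reason is that odd
terms cancel when opposite steps are averaged, so negative curvature can be
exploited without looking at the other norm. Third-order smoothness is used for
the same purpose in \cite{CDHS17}. We include $p=2$ because the argument of
\cite{GT21} needs a repair for some norms.\footnote{The proof of
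\cite[Lemma~4.1]{GT21} treats a Euclidean unit eigenvector as a unit vector for
$\nr{\cdot}$. Take the $\ell_1$ norm, a zero gradient and a Hessian with all
entries equal to $-1/n$. The cubic model with parameter $\sigma$ then increases
unless $\sigma\|s\|_1\le3/n$, whereas condition (4.10) of \cite{GT21} bounds
$\sigma\|s\|_1$ below independently of $n$. For large $n$, no step is
admissible.}

\begin{theorem}\label{low-order}
Suppose that $p\in\{2,3\}$ and that AS.1 and AS.2 hold. Then, for any norm
$\nr{\cdot}$, a deterministic algorithm finds a point satisfying \eqref{goal} in
at most $c(1+N_0)$ evaluations.
\end{theorem}

\begin{proof}
At an iterate $x$ violating \eqref{goal}, we take one of two steps. Suppose first
that $\lambda_{\min}[\nabla^2f(x)]<-\epsilon_2$. Let $u$ be an associated
eigenvector with $\|u\|=1$, and let $t=(\epsilon_2/L_2)^{1/(p-1)}$. Since $p\le3$,
\[
\tfrac12\big[f(x+tu)+f(x-tu)\big]
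\le f(x)-\tfrac12\epsilon_2t^2+\frac{L_2t^{p+1}}{(p+1)!}
\le f(x)-\frac{\Delta}{3N_0},
\]
and we move to the better of the two points.

Otherwise we move to $x+s$, where $s$ globally minimizes the model
$T_{f,p}(x,s)+2L_r\nr{s}^{p+1}/(p+1)!$ of \cite{GT21}. By AS.1,
$f(x+s)\le f(x)-L_r\nr{s}^{p+1}/(p+1)!$. Optimality gives
$\|\nabla_sT_{f,p}(x,s)\|_{r,1}\le2L_r\nr{s}^p/p!$, and Lemma~\ref{taylor} with
$\beta=0$ then gives $\|\nabla f(x+s)\|_{r,1}\le cL_r\nr{s}^p$. If the new
gradient has dual norm larger than $\epsilon_1$, the decrease in $f$ is thus at
least $\Delta/(cN_0)$. If not, the next iteration either stops or takes a step of
the first kind.

Hence $f$ never increases, and any two consecutive steps reduce it by at least
$\Delta/(cN_0)$. The conclusion follows from AS.2.
\end{proof}

\section{A family of difficult functions for $p\ge4$}\label{s-hard}

From now on $p\ge4$. Adding a polynomial of degree at most $p$ to $f$ does not
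affect AS.1, so quartic penalties of any size are now available. We first build a
difficult problem on a box. We then remove the box by such a penalty, and finally
choose the scales of the variables.

Fix $j\in\{0,\ldots,p+1\}$, integers $m>N\ge1$, and reals $R>0$, $\omega\ge0$ and
$\Lambda\ge1$. The variables are $\xi=(v,y)$, where $v=(a^+,a^-,b)$ and
$a^+,a^-,b,y\in\R^m$. The box is
\[
\calB=[0,1]^{3m}\times[-1,1]^m .
\]
The first condition in \eqref{goal} will act mainly on $v$, and the second on
$y$. For $u\in\R^m$, let
\[
\xi[u]=\big(\pd{u,a^+},\pd{u,a^-},\pd{u,b},\pd{u,y}\big)\in\R^4 .
\]
We call $\xi[e_l]$ the $l$-th \emph{cell} of $\xi$, where $e_l$ is the $l$-th
coordinate vector. A \emph{chain} is an orthonormal family $U=(u_0,\ldots,u_N)$
in $\R^m$ such that $u_0=e_1$ and $\|u_k-e_{l_k}\|\le\omega$ for some distinct
indices $l_0=1,l_1,\ldots,l_N$. The chain is the only information hidden from the
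algorithm. Section~\ref{s-lower} uses only the case $\omega=0$.

Fix a $C^\infty$ function $\chi:\R\to[0,1]$ equal to one on $(-\infty,1]$ and to
zero on $[2,\infty)$. For a pair of cells
$\zeta=(a^+,a^-,b,y,\bar a^+,\bar a^-,\bar b,\bar y)\in\R^8$, define the
\emph{link}
\[
\phi(\zeta)=\begin{cases}
-7\,y^j\,b^{p-j}\,(\bar a^+-\bar a^-)&\mbox{if }j\le p,\\
-7\,y^{2p}\,\bar y^2\,\chi\big((y^2+\bar y^2)/3\big)&\mbox{if }j=p+1,
\end{cases}
\]
and let $\phi_\Lambda(\zeta)=\chi(-\Lambda^{-1}\log\|\zeta\|)\,\phi(\zeta)$. The
hidden part of the objective is the $C^\infty$ function
\begin{equation}\label{CU}
C_U(\xi)=\chi\big(\Lambda^{-1}\log\|\xi\|\big)
\sum_{k=0}^{N-1}\phi_\Lambda\big(\xi[u_k],\xi[u_{k+1}]\big).
\end{equation}
Note that $\phi_\Lambda$ vanishes for $\|\zeta\|\le e^{-2\Lambda}$ and equals
$\phi$ for $\|\zeta\|\ge e^{-\Lambda}$. The first factor in \eqref{CU} equals one
for $\|\xi\|\le e^\Lambda$ and vanishes for $\|\xi\|\ge e^{2\Lambda}$. These two
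cut-offs vary so slowly that they barely affect the derivative of order $p+1$.

\begin{lemma}\label{derivs}
For every chain $U$, every $\xi$ and every direction $h=(h_v,h_y)$,
\begin{equation}\label{mixed}
\big|\nabla^{p+1}C_U(\xi)[h]^{p+1}\big|
\le c\,\|h_v\|^i\|h_y\|^j+c\,\Lambda^{-1}\|h\|^{p+1}.
\end{equation}
If $i\ge2$, the factor $\|h_y\|^j$ may be replaced by $\max_k|\pd{u_k,h_y}|^j$.
Moreover, there is a constant $c_1$ such that, for $\xi\in\calB$,
\begin{equation}\label{W}
|C_U(\xi)|+|\pd{\nabla C_U(\xi),\xi}|\le c_1N+W(\xi),
\end{equation}
where $W(\xi)=c_1N(1+\omega^2m)(\omega\|\xi\|)^{2\lfloor p/2\rfloor}$.
\end{lemma}

\begin{proof}
Let $\zeta_k=(\xi[u_k],\xi[u_{k+1}])$ and $h_k=(h[u_k],h[u_{k+1}])$. Let $X_k$
and $Y_k$ be the norms of the parts of $h_k$ coming from $h_v$ and $h_y$. For
$0\le\ell\le p+1$ we have
$|\nabla^\ell\phi(\zeta_k)[h_k]^\ell|\le c\|\zeta_k\|^{p+1-\ell}\|h_k\|^\ell$,
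and also $|\nabla^{p+1}\phi(\zeta_k)[h_k]^{p+1}|\le cX_k^iY_k^j$. For
$1\le\ell\le p+1$, the $\ell$-th derivatives along $h$ of the inner and outer
cut-offs are bounded by $c\Lambda^{-1}(\|h_k\|/\|\zeta_k\|)^\ell$ and
$c\Lambda^{-1}(\|h\|/\|\xi\|)^\ell$. Terms with $\zeta_k=0$ vanish near $\xi$ and
can be ignored. By Leibniz' rule, the left-hand side of \eqref{mixed} is at most
\[
c\sum_kX_k^iY_k^j+\frac c\Lambda\sum_{\ell=0}^{p+1}
\Big(\frac{\|h\|}{\|\xi\|}\Big)^{\ell}\sum_k\|\zeta_k\|^\ell\|h_k\|^{p+1-\ell}.
\]
Since $i+j\ge2$, H\"older's inequality gives
$\sum_kX_k^iY_k^j\le(\sum_kX_k^2)^{i/2}(\sum_kY_k^2)^{j/2}$, and similarly for
the other sums over $k$. Bessel's inequality then yields \eqref{mixed}. If
$i\ge2$, we may use $\sum_kX_k^iY_k^j\le(\sum_kX_k^2)^{i/2}\max_kY_k^j$ instead.

The same bounds on the factors, with $h=\xi$, show that the left-hand side of
\eqref{W} is at most $c\sum_k\|\zeta_k\|^{p+1}$. On $\calB$ we have
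$\|\xi[u_k]\|\le2+\omega\|\xi\|$, so this is at most
$cN(1+(\omega\|\xi\|)^{p+1})$. Finally, $p+1-2\lfloor p/2\rfloor$ is $1$ or $2$,
and the corresponding power of $\omega\|\xi\|$ is at most $1+4\omega^2m$.
\end{proof}

The objective on the box is $G_U=Q+W+C_U$, where
\[
Q(\xi)=-7a_1^++\sum_{l=1}^m\Big[(a_l^++a_l^-)(6-b_l-y_l^2)+\tfrac14(b_l+y_l^2)\Big].
\]
Let $S(\xi)=\|v\|_1+\|y\|^2$. On $\calB$ we have $S(\xi)\ge\|\xi\|^2$, and both
$Q(\xi)$ and $\pd{\nabla Q(\xi),\xi}$ are at least $S(\xi)/4-7$. Since
$\pd{\nabla W(\xi),\xi}\ge W(\xi)$, inequality \eqref{W} gives, with $c_2=c_1+8$,
\begin{equation}\label{coercive}
\min\big[G_U(\xi),\,\pd{\nabla G_U(\xi),\xi}\big]\ge\tfrac14S(\xi)-c_2N+1
\qquad(\xi\in\calB).
\end{equation}
We say that $\xi\in\calB$ is \emph{$\eta$-critical} for a function $G$ if
\[
\begin{array}{ll}
\xi_t>0\Rightarrow\partial_tG(\xi)\le\eta\quad\mbox{and}\quad
\xi_t<1\Rightarrow\partial_tG(\xi)\ge-\eta
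&\quad\mbox{for each coordinate $t$ of $v$},\\[1ex]
|\xi_t|<1\Rightarrow\partial^2_tG(\xi)\ge-\eta
&\quad\mbox{for each coordinate $t$ of $y$}.
\end{array}
\]
The next lemma contains the main mechanism. An active link pushes $a^+$ or $a^-$
to one in the next cell. This creates a slope in $b$ and negative curvature in
$y$. Once both are removed, the following link is active, whichever sign $y$ has
taken.

\begin{lemma}\label{chain}
There is a constant $c_3$ with the following property. Suppose that
\begin{equation}\label{small}
c_3\,\omega^2\big[R^2+N(1+\omega^2m)\big]\le1
\quad\mbox{and}\quad e^\Lambda\ge c_3(R^2+N).
\end{equation}
If $\xi\in\calB$ is $\frac14$-critical for $G_U$ and
\begin{equation}\label{radial}
\pd{\nabla G_U(\xi),\xi}\le\tfrac18\|v\|_1+R\|y\|+1,
\end{equation}
then $\|\xi\|\le\frac12e^\Lambda$ and $|\pd{u_N,y}|\ge\frac34$.
\end{lemma}

\begin{proof}
From \eqref{coercive} and \eqref{radial}, $S/8\le R\sqrt S+c_2N$. Hence
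$\|\xi\|^2\le S\le64R^2+16c_2N$. For large $c_3$, this gives
$\|\xi\|\le\frac12e^\Lambda$ and $\omega\|\xi\|\le c/\sqrt{c_3}\le\frac14$.

We next remove the cut-offs and the perturbation of the chain. Let $\Phi$ and
$\Phi_\Lambda$ be the functions of $N+1$ cells obtained by summing $\phi$ and
$\phi_\Lambda$ over consecutive pairs. Let $P\xi=(\xi[u_k])_{k=0}^N$ and
$P_0\xi=(\xi[e_{l_k}])_{k=0}^N$. Near $\xi$ we have
$G_U=Q+W+\Phi_\Lambda\circ P$, which we compare with $G^0=Q+\Phi\circ P_0$.

The first two derivatives of $\phi_\Lambda-\phi$ are bounded by $ce^{-\Lambda}$,
and $\|P\xi-P_0\xi\|_\infty\le\omega\|\xi\|$. Thus each first or second partial
derivative of $\Phi_\Lambda$ at $P\xi$ is within $c(e^{-\Lambda}+\omega\|\xi\|)$
of that of $\Phi$ at $P_0\xi$. Also $\|\nabla\Phi_\Lambda(P\xi)\|\le c\sqrt N$,
and $\|\nabla^2\Phi_\Lambda(P\xi)\|\le c$ because this matrix is banded. Let $t$
be a coordinate in one of the cells $l_0,\ldots,l_N$. Then $P_0e_t$ is a
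coordinate vector, and $\|Pe_t-P_0e_t\|\le\omega$ by Bessel's inequality. Adding
the contribution of $W$, we obtain, for $\ell=1,2$,
\[
|\partial_t^\ell G_U(\xi)-\partial_t^\ell G^0(\xi)|
\le c\Big[e^{-\Lambda}+\omega\|\xi\|+\omega\sqrt N+\omega^2N(1+\omega^2m)\Big].
\]
This is at most $\frac14$ for large $c_3$. The conditions of
$\frac12$-criticality for $G^0$ therefore hold in the cells $l_0,\ldots,l_N$. In
the rest of the proof, the subscript $k$ refers to cell $l_k$.

Suppose that $j\le p$. Set $\tau_{-1}=7$ and $\tau_k=7y_k^jb_k^{p-j}$. Then
\begin{equation}\label{force}
\frac{\partial G^0}{\partial a_k^\pm}=(6-b_k-y_k^2)\mp\tau_{k-1},
\qquad 4\le6-b_k-y_k^2\le6 .
\end{equation}
Hence $a_k^\pm>0$ implies $\pm\tau_{k-1}>0$, and each link
$\phi_k=-\tau_k(a_{k+1}^+-a_{k+1}^-)$ is nonpositive. We claim that
$\partial\phi_k/\partial b_k\le0$ and $\partial^2\phi_k/\partial y_k^2\le0$. If
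$\tau_k=0$, both vanish because $a_{k+1}^\pm=0$. Otherwise the first is zero or
$(p-j)\phi_k/b_k$, and the second is zero or $j(j-1)\phi_k/y_k^2$. This proves
the claim, and therefore, for $0\le k\le N$,
\begin{equation}\label{push}
\frac{\partial G^0}{\partial b_k}\le\tfrac14-(a_k^++a_k^-),
\qquad
\frac{\partial^2G^0}{\partial y_k^2}\le\tfrac12-2(a_k^++a_k^-).
\end{equation}
Now assume that $|\tau_{k-1}|=7$. One of the derivatives in \eqref{force} is at
most $-1$, so $a_k^+=1$ or $a_k^-=1$. Then \eqref{push} forces $b_k=|y_k|=1$, and
hence $|\tau_k|=7$. By induction, $|y_N|=1$.

Suppose instead that $j=p+1$. Near $\calB$, the links equal
$-7y_k^{2p}y_{k+1}^2$ and are concave in each variable separately. As above,
$a_0^+=1$ and $|y_0|=1$. If $|y_k|=1$, then
$\partial^2G^0/\partial y_{k+1}^2\le\frac12-14$, so $|y_{k+1}|=1$. Again
$|y_N|=1$.

In both cases, $|\pd{u_N,y}|\ge1-\omega\|\xi\|\ge\frac34$.
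\end{proof}

We now remove the box. Let $\pi_t(\xi_t)=\xi_t(\xi_t-1)$ for the coordinates of
$v$, and $\pi_t(\xi_t)=\xi_t^2-1$ for those of $y$. Then $\calB$ is defined by
the inequalities $\pi_t(\xi_t)\le0$. With slack variables $z\in\R^{4m}$ and
$K\ge1$, set
\begin{equation}\label{FU}
F_U(\xi,z)=G_U(\xi)+K\sum_{t=1}^{4m}\big(z_t^2+\pi_t(\xi_t)\big)^2
\quad\mbox{and}\quad z_t^0=\sqrt{-\pi_t(0)} .
\end{equation}
Then $F_U(0,z^0)=0$. Because $p\ge4$, the function $F_U-C_U$ is a polynomial of
degree at most $p$. It does not depend on $U$.

\begin{lemma}\label{slack}
Suppose that \eqref{small} holds. There is a $K$ such that, for every chain $U$,
we have $F_U\ge-c_2N$, and every point $(\xi,z)$ at which
\begin{gather}
\|\nabla_vF_U\|_\infty\le\tfrac18,\qquad\|\nabla_yF_U\|\le R,\qquad
\|\nabla_zF_U\|_\infty\le K^{-2},\label{H1}\\
\nabla^2F_U[(0,h_y,h_z)]^2\ge-\tfrac18\|h_y\|^2-K^{-2}\|h_z\|^2
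\quad\mbox{for all }h_y,h_z\label{H2}
\end{gather}
satisfies
\begin{equation}\label{end}
\|\xi\|\le e^\Lambda\quad\mbox{and}\quad|\pd{u_N,y}|\ge\tfrac12 .
\end{equation}
\end{lemma}

\begin{proof}
We let $K\to\infty$ with all other parameters fixed. The terms $o(1)$ and the
constants $C$ below are uniform in $U$ and in the point considered, and $C$ does
not depend on $K$. Note that $C_U$ and its gradient are bounded uniformly in $U$.
So are the first three derivatives of $G_U$ on any bounded set.

Let $d$ be the $\ell_\infty$ distance from $\xi$ to $\calB$. If $d>0$, a
coordinate $t$ attaining it has $\pi_t\ge d(1+d)$ and $|\pi_t'|\ge1+d$. Since $Q$
is cubic and $W\ge0$, we have $F_U\ge Kd^2(1+d)^2-C(1+d)^3$. Thus $F_U<0$ implies
$d=o(1)$, and then $F_U\ge G_U\ge-c_2N+1-o(1)$ by \eqref{coercive}. This proves
the first claim.

Now assume \eqref{H1} and \eqref{H2}, and let $\lambda_t=2K(z_t^2+\pi_t)$. Then
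\[
\partial_{\xi_t}F_U=\partial_tG_U+\lambda_t\pi_t',\qquad
\partial_{z_t}F_U=2\lambda_tz_t,\qquad
\partial^2_{z_t}F_U=2\lambda_t+8Kz_t^2 .
\]
If $d>0$ and $t$ attains it, then $\lambda_t\pi_t'$ and $\partial_tW$ do not have
opposite signs. Therefore $2Kd(1+d)^2\le R+1+C(1+d)^2$, and again $d=o(1)$. We
define a point $\bar\xi\in\calB$ one coordinate at a time.

\emph{Case 1: $z_t^2>1/K$.} By \eqref{H1}, $|\lambda_t|\le K^{-3/2}$. Hence
$\pi_t=\lambda_t/(2K)-z_t^2<0$, and we set $\bar\xi_t=\xi_t$. We have
$\partial_tG_U=\partial_{\xi_t}F_U+o(1)$. If $t$ is a coordinate of $y$, apply
\eqref{H2} to the direction with component $1$ in $\xi_t$ and $-\xi_t/z_t$ in
$z_t$. The first derivative of $z_t^2+\pi_t$ vanishes in this direction, so
\[
\partial_t^2G_U+2\lambda_t\big(1+\xi_t^2/z_t^2\big)\ge-\tfrac18-K^{-2}\xi_t^2/z_t^2 .
\]
Since $\xi_t^2/z_t^2\le K$, it follows that $\partial_t^2G_U\ge-\frac18-o(1)$.

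\emph{Case 2: $z_t^2\le1/K$.} We first show that $\lambda_t\ge-2/K$. Otherwise
\eqref{H2} gives $8Kz_t^2\ge2|\lambda_t|-K^{-2}\ge|\lambda_t|$, and so
$|\lambda_t|^3\le2K(2\lambda_tz_t)^2\le2K^{-3}$, a contradiction. Consequently
$\pi_t\ge-2/K$. As $d=o(1)$, the coordinate $\xi_t$ is within $o(1)$ of one of
its two bounds, and we let $\bar\xi_t$ be that bound. At the upper bound,
$0\le\pi_t'\le3$ and $\partial_tG_U\le\partial_{\xi_t}F_U+6/K$. At the lower
bound, $-3\le\pi_t'\le0$ and $\partial_tG_U\ge\partial_{\xi_t}F_U-6/K$.

Since $\|\bar\xi-\xi\|=o(1)$, the point $\bar\xi$ is $\frac14$-critical for $G_U$
when $K$ is large. The upper bounds of the box are positive and its lower bounds
are nonpositive. In all cases, therefore,
\[
\bar\xi_t\,\partial_tG_U(\bar\xi)\le\bar\xi_t\,\partial_{\xi_t}F_U(\xi,z)+o(1).
\]
Summing over $t$ and using \eqref{H1} gives \eqref{radial} at $\bar\xi$ for large
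$K$. Lemma~\ref{chain} applies to $\bar\xi$, and \eqref{end} follows.
\end{proof}

It remains to place the variables in $\R^n$. Suppose that AS.3 holds. Let
$[A\;B\;Z]$ be a matrix with $n$ rows and orthonormal columns, in blocks of $3m$,
$m$ and $4m$ columns, such that
\begin{equation}\label{Acols}
\nr{Ae_t}\le3/\mu\qquad(t=1,\ldots,3m).
\end{equation}
Given $\delta>0$, we now set
\begin{equation}\label{scales}
\alpha=\frac{\delta}{24\epsilon_1},\qquad
\beta=\sqrt{\frac{\delta}{8\epsilon_2}},\qquad
R=\frac{\nu\epsilon_1\beta}{\delta},\qquad
M=\epsilon_1^i\,\epsilon_2^{j/2}\,\delta^{-\frac{2p-j}2}.
\end{equation}
For $\gamma>0$, we define
\begin{equation}\label{fU}
\xi(x)=\Big(\frac{A^Tx}{\mu\alpha},\frac{B^Tx}{\beta}\Big),\qquad
f_U(x)=\delta\,F_U\Big(\xi(x),\,z^0+\frac{Z^Tx}{\gamma}\Big).
\end{equation}

\begin{lemma}\label{scaling}
Suppose that the first inequality in \eqref{small} holds. One can choose
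$\Lambda$, depending only on $p,N,\delta,\epsilon_1,\epsilon_2,\mu$ and $\nu$,
and then $K$ and $\gamma$, so that the following holds for every chain $U$.
\begin{itemize}
\item[(a)] $f_U(0)=0$ and $f_U\ge-c_2N\delta$.
\item[(b)] If $x$ satisfies \eqref{goal} for $f_U$, then $\xi(x)$ satisfies
\eqref{end}.
\item[(c)] Let $\rho\ge1$. Suppose either that $\|B^Ts\|\le\rho\nr{s}/\nu$ for
all $s$, or that $i\ge2$ and $\|Bu_k\|_{r,1}\le\rho/\nu$ for all $k$. Then $f_U$
satisfies AS.1 with $L_r=c_4M(\rho/\nu)^j$ and $L_2=c_4M\mu^{-i}$, where
$c_4\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Only $C_U$ contributes to $\nabla^{p+1}f_U$, and
$\delta\alpha^{-i}\beta^{-j}\le cM$. Hence \eqref{mixed} gives
\[
\big|\nabla^{p+1}f_U(x)[s]^{p+1}\big|\le cM\mu^{-i}\|A^Ts\|^i\|B^Ts\|^j
+\frac{c\,\delta\,\|s\|^{p+1}}{\Lambda\min[\mu\alpha,\beta]^{p+1}},
\]
where $\|B^Ts\|$ may be replaced by $\max_k|\pd{Bu_k,s}|$ if $i\ge2$. The first
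term is at most $cM\mu^{-i}\|s\|^{p+1}$. Since $\|A^Ts\|\le\|s\|\le\mu\nr{s}$,
either hypothesis in (c) also bounds the corresponding version of this term by
$cM(\rho/\nu)^j\nr{s}^{p+1}$. Choose $\Lambda$ so large that \eqref{small} holds
and the second term is below both $M\mu^{-i}\|s\|^{p+1}$ and
$M\nu^{-j}\nr{s}^{p+1}$. Then (c) follows from \eqref{polar}.

Take $K$ from Lemma~\ref{slack}, which gives (a). Choose $\gamma$ so small that
$\gamma\nu\epsilon_1/\delta$ and $\gamma^2\epsilon_2/\delta$ are at most
$K^{-2}$. By the chain rule,
\[
\nabla_vF_U=\frac{\mu\alpha}{\delta}A^T\nabla f_U,\qquad
\nabla_yF_U=\frac\beta\delta B^T\nabla f_U,\qquad
\nabla_zF_U=\frac\gamma\delta Z^T\nabla f_U,
\]
and $\nabla^2F_U[(0,h_y,h_z)]^2=\delta^{-1}\nabla^2f_U[\beta Bh_y+\gamma Zh_z]^2$.
If $x$ satisfies \eqref{goal}, then $\|\nabla f_U(x)\|\le\nu\epsilon_1$ by AS.3.
Together with \eqref{Acols} and \eqref{scales}, these identities yield \eqref{H1}
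and \eqref{H2}. This proves (b).
\end{proof}

\section{A matching lower bound in general norms}\label{s-lower}

Let $f_U^{(k)}$ be the function obtained from $f_U$ by keeping only the terms of
index $0,\ldots,k-1$ in \eqref{CU}. It depends on the chain only through
$u_0,\ldots,u_k$. We show that, with high probability, the $k$-th evaluation
cannot distinguish $f_U$ from $f_U^{(k)}$.

\begin{theorem}\label{lower}
For each $p\ge4$ there is a constant $c_5>0$ with the following property. Let
$L_r$, $L_2$, $\Delta$, $\epsilon_1$, $\epsilon_2$, $\mu$ and $\nu$ be positive,
with $\mu\nu\ge1$. Then there are a dimension $n$ and a norm on $\R^n$ satisfying
AS.3 such that, for every randomized algorithm using fewer than
$\lfloor c_5N_*\rfloor$ evaluations, there is a $C^\infty$ function satisfying
AS.1 and AS.2 on which the output violates \eqref{goal} with probability at least
$3/4$.
\end{theorem}

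\begin{proof}
Let $j$ minimize $\delta_j$. Set $\delta=c_4\delta_j$, $c_5=1/(c_2c_4)$,
$N=\lfloor c_5N_*\rfloor$ and $\omega=0$. We may assume that $N\ge1$. The value
of $\Lambda$ in Lemma~\ref{scaling} does not depend on $m$, so we may choose
$m\ge N+16N^2e^{8\Lambda}$. Let $n=8m$, let $[A\;B\;Z]$ be the identity matrix,
and define
\[
\nr{s}^2=\mu^{-2}\|A^Ts\|^2+\nu^2\big(\|B^Ts\|^2+\|Z^Ts\|^2\big).
\]
This norm satisfies AS.3 and \eqref{Acols}, and Lemma~\ref{scaling}(c) applies
with $\rho=1$. We have $M=M_jc_4^{-(p-j/2)}\le M_j/c_4$ and
$c_2N\delta\le\Delta$. Every $f_U$ therefore satisfies AS.1 and AS.2 with the
prescribed constants.

Draw $l_1,\ldots,l_N$ uniformly without replacement from $\{2,\ldots,m\}$, and
let $u_k=e_{l_k}$. We may assume that the algorithm makes exactly $N-1$
evaluations, at $x^1,\ldots,x^{N-1}$, and returns $x^N$. Say that $x$
\emph{touches} the index $l$ if
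\[
\|\xi(x)\|\le e^{2\Lambda}\quad\mbox{and}\quad
\|\xi(x)[e_l]\|\ge\tfrac12e^{-2\Lambda}.
\]
A point touches at most $4e^{8\Lambda}$ indices.

Consider an auxiliary run in which the $k$-th evaluation is answered with
$f_U^{(k)}$. In this run, $x^k$ depends only on $l_1,\ldots,l_{k-1}$ and on the
random choices of the algorithm. Given these, each $l_{k'}$ with $k'\ge k$ is
uniform on at least $m-N$ indices. Hence, with probability at least
$1-4N^2e^{8\Lambda}/(m-N)\ge3/4$, no $x^k$ touches any $l_{k'}$ with $k'\ge k$.

On this event, $f_U=f_U^{(k)}$ near $x^k$ for every $k$. Indeed, either
$\|\xi(x^k)\|>e^{2\Lambda}$ and the outer cut-off vanishes nearby, or the
arguments of all omitted links have norm less than $e^{-2\Lambda}$. By induction,
the auxiliary run coincides with the run on $f_U$. Since $x^N$ does not touch
$l_N$, the point $\xi(x^N)$ violates \eqref{end}, and so $x^N$ violates
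\eqref{goal} by Lemma~\ref{scaling}(b). Averaging over the chain gives a fixed
$U$ for which failure has probability at least $3/4$.
\end{proof}

Theorems~\ref{upper} and \ref{lower} agree in all seven parameters. Combining
them with Lemma~\ref{compare} gives the result announced in the introduction.

\begin{corollary}\label{price}
Let $p\ge4$, $L_r=L_2=\Delta=1$, $\epsilon_2=\epsilon_1^{(p-1)/p}$ and
$\kappa\ge1$, and suppose that
$\kappa^{\vartheta_p}\epsilon_1^{-(p+1)/p}\ge1/c_5$. Consider the worst case over
all dimensions and all norms satisfying AS.3 for some $\mu$ and $\nu$ with
$\mu\nu=\kappa$. The number of evaluations needed to achieve \eqref{goal}, either
deterministically or with probability $1/2$, is then
\[
\Theta\big(\kappa^{\vartheta_p}\,\epsilon_1^{-(p+1)/p}\big),
\]
with constants depending only on $p$. In particular, no bound depending only on
$p$, $L_r$, $L_2$, $\Delta$, $\epsilon_1$ and $\epsilon_2$ is valid for all norms.
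\end{corollary}

For comparison, one may run the Euclidean method of \cite{CGT20} with gradient
tolerance $\epsilon_1/\mu$. For $p=4$ and the parameters of
Lemma~\ref{compare}(b), its guarantee contains the factor $\kappa^{3/4}$ instead
of the optimal $\kappa^{12/25}$.

\section{Lower bounds for the $\ell_q$ norms}\label{s-lq}

The norm used in Theorem~\ref{lower} is a diagonal scaling of the Euclidean one,
and the dimension is very large. We now take $\nr{\cdot}=\|\cdot\|_q$, for which
the dimension is tied to $\kappa=n^{|1/q-1/2|}$. Here $(\mu,\nu)=(1,\kappa)$ if
$q<2$, and $(\mu,\nu)=(\kappa,1)$ if $q>2$. Against a deterministic algorithm, we
can make each $u_k$ exactly orthogonal to the points seen so far. It must still
be close to a coordinate vector and, when $q<2$, its image under $B$ must have
small entries. The next lemma, proved by a standard concentration and net
argument, shows that these demands are compatible.

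\begin{lemma}\label{select}
Let $m$ be sufficiently large and $1\le N\le\sqrt m$. There is an orthogonal
$m\times m$ matrix $O$ with $\|Oe_1\|_\infty\le3\sqrt{\log m/m}$ such that, for
every subspace $V\subseteq\R^m$ of dimension at most $5N$ and every set $I$ of at
least $m/2$ indices, the following holds.
\begin{itemize}
\item[(a)] There are $l\in I$ and a unit vector $u\perp V$ with
$\|u-e_l\|^2\le20N/m$.
\item[(b)] There are $l\in I$ and a unit vector $u\perp V$ with
$\|u-e_l\|^2\le cN\log m/m$ and $\|Ou\|_\infty\le c\sqrt{\log m/m}$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $\dim V=5N$. Let $\Pi_V$ be the orthogonal projector on $V$.
Since $\sum_l\|\Pi_Ve_l\|^2=5N$, some $l\in I$ has $\|\Pi_Ve_l\|^2\le10N/m$.
Normalizing $e_l-\Pi_Ve_l$ gives a vector $u$ with
$\|u-e_l\|^2\le2\|\Pi_Ve_l\|^2$, which proves (a).

For (b), let $\mathcal K=\{g\mid\|g\|_\infty\le3\sqrt{\log m/m}\}$, draw $O$
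uniformly from $SO(m)$, and set
\[
D_V(O)=\Big(\sum_{l=1}^m{\rm dist}(Oe_l,V^\perp\cap\mathcal K)^2\Big)^{1/2}.
\]
A uniform unit vector $h$ satisfies $\Pr(|\pd{g,h}|>t)\le2e^{-mt^2/2}$ whenever
$\|g\|\le1$. Hence each of $h$ and $h-\Pi_Vh$ lies outside $\mathcal K$ with
probability at most $1/m$. The distances in $D_V$ never exceed one, so
$\mathbb ED_V^2\le5N+1$. The function $D_V$ is $1$-Lipschitz in the Frobenius
norm, and any such function on $SO(m)$ exceeds its mean by $t$ with probability
at most $e^{-(m-2)t^2/24}$ \cite[Theorem~5.17]{Meckes19}.

By the volume bound applied to orthonormal bases, the projectors of rank $5N$
have a $(1/m)$-net in operator norm with at most $(5m)^{5mN}$ elements. A union
bound therefore yields an $O$ with $Oe_1\in\mathcal K$ and
$D_{V'}(O)^2\le cN\log m$ for every subspace $V'$ in the net.

Given $V$, choose $V'$ in the net within $1/m$ of $OV$. There are $l\in I$ and
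$g\in(V')^\perp\cap\mathcal K$ with $\|g-Oe_l\|^2\le cN\log m/m$, which is at
most $1/16$ for large $m$. Projecting $g$ on $(OV)^\perp$ moves it by at most
$2/m$. Normalizing the result at most doubles its entries and its distance to
$Oe_l$. The vector so obtained is the required $Ou$.
\end{proof}

\begin{theorem}\label{lq}
Let $p\ge4$ and $\nr{\cdot}=\|\cdot\|_q$, with $q\in[1,\infty]$ and $q\ne2$. Let
$n$ be sufficiently large in terms of $p$ and $q$, and set
\[
N=\begin{cases}
\big\lfloor(\kappa/\sqrt{\log n})^{\vartheta_p}\big\rfloor&\mbox{if }q<2,\\[0.5ex]
\big\lfloor\min\big[\kappa^{\vartheta_p},\,n^{\vartheta_p/(2+\vartheta_p)}\big]\big\rfloor
&\mbox{if }q>2.
\end{cases}
\]
For any $\epsilon_1,\epsilon_2>0$, there are $L_r$, $L_2$ and $\Delta$ with
$N_0\le c$ such that every deterministic algorithm using fewer than $N$
evaluations fails to achieve \eqref{goal} on some $C^\infty$ function on $\R^n$
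satisfying AS.1 and AS.2.
\end{theorem}

\begin{proof}
Let $j$ attain the maximum in \eqref{theta}. Equivalently, $j$ minimizes
\[
\frac pj+\frac{p-1}{2i},
\]
and the minimum is $1/\vartheta_p$. This expression is at least $(p+1)/2$ for
$j\in\{1,2,p\}$ and is smaller than that for $j=p-1$. Hence $2\le i\le p-2$. The
Cauchy--Schwarz inequality gives
$1/\vartheta_p\ge(\sqrt p+\sqrt{(p-1)/2})^2/(p+1)\ge2$, so $N\le n^{1/4}$. Note
also that $N$ grows at least like a positive power of $n$.

Let $\rho_0=\sqrt{\log n}$ if $q<2$, and $\rho_0=\max[1,\sqrt N\,n^{-1/q}]$ if
$q>2$. The definition of $N$ gives $\rho_0N^{1/\vartheta_p}\le\kappa$. Since
$R=\nu\epsilon_1/\sqrt{8\delta\epsilon_2}$ in \eqref{scales}, we may choose
$\delta$ so that
\begin{equation}\label{Rchoice}
R=\rho_0N^{p/j},\qquad\mbox{and then}\qquad R\le\kappa N^{-(p-1)/(2i)}.
\end{equation}

Let $m$ be the power of two with $n/18<m\le n/9$. Take three disjoint groups of
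$4m$, $m$ and $4m$ coordinates of $\R^n$ as supports of $A$, $B$ and $Z$. The
columns of $Z$ are coordinate vectors. If $q<2$, so are those of $A$, and $B$ is
the matrix $O$ of Lemma~\ref{select} on its support. If $q>2$, then $B$ is the
identity on its support, and $A$ consists of $3m$ normalized columns of a
Hadamard matrix of order $4m$. In both cases \eqref{Acols} holds.

Set $\omega^2=cN\log m/m$, with $c$ large enough for both parts of
Lemma~\ref{select}. From \eqref{Rchoice}, $\kappa^2\le n$ and $i\le p-2$, we
obtain
\[
\omega^2R^2\le cN^{-1/(p-2)}\log n
\quad\mbox{and}\quad
\omega^2N(1+\omega^2m)\le cN^3(\log n)^2/n .
\]
Both bounds tend to zero, so Lemma~\ref{scaling} applies for large $n$.

We now build the chain while the algorithm runs. As before, let
$x^1,\ldots,x^{N-1}$ be the points of evaluation and $x^N$ the output. Once $x^k$
is known, let $V$ be spanned by $u_0,\ldots,u_{k-1}$ and by the four vectors of
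$\R^m$ making up each of $\xi(x^1),\ldots,\xi(x^k)$. Let $I$ be the set of unused
indices. Choose $l_k$ and $u_k$ by part (b) of Lemma~\ref{select} if $q<2$, and
by part (a) if $q>2$. If $k<N$, answer the evaluation with $f_U^{(k)}$.

For the completed chain, $\xi(x^k)[u_{k'}]=0$ whenever $k'\ge k$. Hence
$f_U=f_U^{(k)}$ near $x^k$, and all answers are those of $f_U$. Moreover
$\xi(x^N)[u_N]=0$, so the output violates \eqref{goal} by Lemma~\ref{scaling}(b).

It remains to bound the problem constants. Let $q'$ be the exponent conjugate to
$q$. For all $k$,
\[
\|Bu_k\|_{q'}\le\begin{cases}
c\,m^{1/q'}\sqrt{\log m/m}&\mbox{if }q<2,\\
1+m^{1/q'-1/2}\sqrt{20N/m}&\mbox{if }q>2,
\end{cases}
\]
which is at most $c\rho_0/\nu$ in both cases. Lemma~\ref{scaling} with
$\rho=c\rho_0$ gives AS.1 and AS.2, with constants independent of the algorithm.
These are $\Delta=c_2N\delta$ and, by \eqref{scales} and \eqref{Rchoice},
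\[
L_r\le c\,\frac{\epsilon_1^{p+1}}{\delta^p}\Big(\frac{\rho_0}R\Big)^j
=c\,\frac{\epsilon_1^{p+1}}{(N\delta)^p},
\qquad
L_2\le c\,\frac{\epsilon_2^{(p+1)/2}}{\delta^{(p-1)/2}}\Big(\frac R\kappa\Big)^i
\le c\,\frac{\epsilon_2^{(p+1)/2}}{(N\delta)^{(p-1)/2}} .
\]
Substituting in \eqref{N0} gives $N_0\le c$.
\end{proof}

By Theorem~\ref{upper} and Lemma~\ref{compare}(a), $c\kappa^{\vartheta_p}$
evaluations suffice on these problems. Theorem~\ref{lq} is thus sharp up to a
factor of order $(\log n)^{\vartheta_p/2}$ for $1\le q<2$, and up to a constant
for $2<q\le2+4/\vartheta_p$.

These examples need $L_r$ and $L_2$ of different sizes. Indeed,
Lemma~\ref{compare}(c) shows that, for every $\ell_q$ norm and every $p$, the
equivalence-free bound does hold when both constants are replaced by their
maximum. For other norms, requiring comparable constants (as suggested in
\cite{GT21}) is no remedy. Multiplying $\|\cdot\|_q$ by a suitable scalar, and
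dividing $\epsilon_1$ by it, makes $L_r=L_2$ without changing the problem or
$N_0$.

\section{Discussion}\label{s-disc}

Under the assumptions of \cite{GT21}, Euclidean curvature can be combined with an
arbitrary norm, at no cost in equivalence constants, for $p=2$ and $p=3$ but for
no larger $p$. For $p\ge4$, the worst-case complexity is given by \eqref{Nstar}.
Degree four appears on both sides of this threshold. It is the first degree at
which a term of the Taylor polynomial can block negative curvature in both
directions, and the first at which the penalty in \eqref{FU} is invisible to
AS.1. Our examples rely on the absence of bounds on lower derivatives. If the
Hessian is also Lipschitz continuous in both norms, Theorem~\ref{low-order}
applies with $p=2$, although with worse exponents in the tolerances.

Three questions remain. For $\ell_\infty$ and $p=4$, we have only placed the
exponent of $n$ in the overhead between $6/31$ and $6/25$. We do not know whether
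Theorem~\ref{lq} holds for randomized algorithms. Finally, the \SSGN\ algorithm
uses the Lipschitz constants and global model minimizers, and it would be useful
to attain $N_*$ with an adaptive method and inexact steps.

\end{document}
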